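\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hq}{\mathbb{H}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Converses to the central limit theorem for linear functions]{Converses to the central limit theorem for linear functions on the orthogonal groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $g$ be Haar distributed on a closed subgroup $G$ of $O(n)$, and consider the functions $Tr(Ag)$ with $Tr(AA^t)=n$. We prove that there is an absolute constant $\epsilon>0$ such that $G$ must contain $SO(n)$ if $Tr(Ag)$ is within Kolmogorov distance $\epsilon$ of a standard normal for $A=I$ and for all $A$ of rank one. When $\dim G \geq 4$, the rank one matrices alone detect whether $G$ is transitive on the sphere, and we find the exact asymptotic size of the gap. If such a $G$ is not transitive, then some rank one $A$ has $\ee|Tr(Ag)| \leq \frac{48}{35\sqrt{\pi}}+o(1)$, which is below the normal value $\sqrt{2/\pi}$. The groups $Sp(m) \times Sp(2)$ show that this constant is best possible.
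\end{abstract}

\maketitle

\section{Introduction} \label{intro}

Let $G$ be a closed subgroup of the real orthogonal group $O(n)$, and let $g$ be chosen from the Haar measure of $G$. By a \emph{linear function} we mean $W=Tr(Ag)$, where $A$ is a real $n \times n$ matrix with $Tr(AA^t)=n$. The choice $A=I$ gives the trace. The matrices of rank one give the variables $\sqrt{n} \langle u,gv \rangle$ with $u,v$ unit vectors, which we call \emph{entries}. Write $Z$ for a standard normal variable, $\Phi$ for its distribution function, and
\[ d(W) = \sup_x |\pp(W \leq x) - \Phi(x)|. \]
For $G=O(n)$, D'Aristotile, Diaconis and Newman \cite{DDN} proved that $d(W) \rightarrow 0$ uniformly in $A$. Meckes \cite{Me} obtained the total variation bound $\frac{2\sqrt{3}}{n-1}$, and Fulman and R\"{o}llin \cite{FR} lowered it to $\frac{2\sqrt{2}}{n-1}$ using the heat kernel. Every compact Lie group has a heat kernel, so one may ask which other groups satisfy a theorem of this kind. We answer this question with the following three results.

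\begin{itemize}
\item There is an absolute constant $\epsilon>0$ such that if the trace and all entries satisfy $d(W) \leq \epsilon$, then $G$ is $SO(n)$ or $O(n)$ (Theorem \ref{main}). Here $G$ is any closed subgroup, possibly finite, disconnected or reducible.

\item For all large $n$ and every closed $G$, the number $\sup_A d(W)$ is either at most $\frac{2\sqrt{2}}{n-1}$ or larger than $\frac{1}{125}$ (Theorem \ref{dich}).

\item If $\dim G \geq 4$ and $G$ is not transitive on the unit sphere, then some entry satisfies
\[ \ee|W| \leq \frac{48}{35 \sqrt{\pi}} + o(1) = 0.7737\ldots + o(1), \]
uniformly in $G$ as $n \rightarrow \infty$, whereas $\ee|Z|=0.7978\ldots$. The constant cannot be lowered (Theorem \ref{sharp}).
\end{itemize}

The two hypotheses in the first result correspond to the two classical cases of the theorem of \cite{DDN}. Normality of the entries is Borel's theorem \cite{B}, and normality of the trace is due to Diaconis and Mallows (see \cite{D}). Both have been developed much further on the classical groups; see \cite{CM}, \cite{JM}, \cite{Ste} for several linear functions at once, and \cite{DS}, \cite{J}, \cite{GM} for traces. Neither hypothesis can be omitted. The group $U(n/2)$ is transitive on the sphere, so its entries are asymptotically normal. In the other direction, let $G \subset O(mq)$ be the wreath product of $O(m)$ with the affine group of the field with $q$ elements. A random affine map has exactly one fixed point with probability $\frac{q-2}{q-1}$, so the trace is asymptotically normal as $m,q \rightarrow \infty$.

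The earlier converses that we know of concern moments. Larsen's alternative \cite{K} says that if $\ee[Tr(g)^4]=3$, then $G$ is finite or contains $SO(n)$. Guralnick and Tiep \cite{GT} used the classification of finite simple groups to show that for large $n$ a normal eighth moment excludes the finite groups. Closeness in distribution gives no upper bound on these moments; in the wreath product above the fourth moment tends to $6$. In a similar spirit, Cartwright and McMullen \cite{CMc} described the Sidon sets of connected compact groups in terms of the defining representations of the classical groups.

There is also a geometric reason for studying entries. Their distribution functions record how much of an orbit of $G$ lies in each spherical cap. Gorodski, Lange, Lytchak and Mendes \cite{GLLM} proved that for $n \geq 3$ a nontransitive $G$ has an orbit which misses a cap of a fixed radius; see also Green \cite{Gr} for finite groups. In high dimensions such a cap has exponentially small measure. For $\dim G \geq 4$ we show that some orbit misjudges the \emph{measure} of a cap by an absolute constant (Corollary \ref{caps}).

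Our proofs start with the standard reduction through induced representations and tensor products, which is also used in \cite{GLLM}. The main step is to identify the limit laws of entries built from highest weight vectors. Such vectors have long been used to estimate $L^p$ norms of matrix coefficients \cite{GiT}, \cite{Su}. Groups of dimension at most three are treated by adapting Burnside's argument on zeros of characters. The three theorems do not use the classification of finite simple groups. We do not compute $\epsilon$, nor how large $n$ must be, and we do not know whether all entries of a sequence of finite groups can be asymptotically normal.

Here is the plan of the paper. Section \ref{orbits} contains the estimates for induced representations and tensor products. Section \ref{weights} studies highest weight vectors. Section \ref{results} combines the two to prove the main results.

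\section{Orbits and tensor products} \label{orbits}

Most of our work concerns the quantity
\[ b(G) = \min_{|u|=|v|=1} \sqrt{n} \, \ee |\langle u,gv \rangle|. \]
Let $\chi^2_k$ denote a chi-squared variable with $k$ degrees of freedom, and put $\gamma_k = \ee \sqrt{\chi_k^2/k}$. These numbers increase to $1$, and
\[ \gamma_1 = \sqrt{\frac{2}{\pi}}, \qquad \gamma_2 = \frac{\sqrt{\pi}}{2}, \qquad \gamma_4 = \frac{3\sqrt{2\pi}}{8}, \qquad \gamma_8 = \frac{35 \sqrt{\pi}}{64}. \]
The length and direction of a Gaussian vector are independent. Hence if $x$ is uniform on the unit sphere of $\R^p$ and $x'$ consists of its first $k$ coordinates, then
\begin{equation} \label{sphere} \ee|x'| = \sqrt{\frac{k}{p}} \, \frac{\gamma_k}{\gamma_p}. \end{equation}
In particular $b(G)=\gamma_1/\gamma_n$ if $G$ is transitive on the sphere. We set
\[ \beta = \frac{\gamma_1 \gamma_4}{\gamma_8} = \frac{48}{35\sqrt{\pi}} = 0.77374\ldots \]
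and record the inequalities
\begin{equation} \label{num}
\frac{\gamma_1}{\gamma_2} < \frac{\gamma_2}{\gamma_4} < \frac{\gamma_4}{\gamma_8}, \qquad
\frac{1}{\sqrt{2}} < \gamma_1\gamma_4 = \frac{3}{4} < \gamma_1 \gamma_8 = 0.77339\ldots < \beta.
\end{equation}

Lemma \ref{kol} relates $\ee|W|$ to the Kolmogorov distance.

\begin{lemma} \label{kol} If $x>0$ and $d(W) \leq 1-\Phi(x)$, then $\ee|W| \geq \gamma_1 (1-e^{-x^2/2})$. \end{lemma}

\begin{proof} For $0 \leq t \leq x$ we have $\pp(|W|>t) \geq \pp(t<|Z| \leq x)$. Integrating over $t$ gives $\ee|W| \geq \ee[|Z|; |Z| \leq x]$, which is the stated bound. \end{proof}

The next lemma allows us to compute on a group other than $G$. It is the reason that the components of $G$ cause no difficulty.

\begin{lemma} \label{avg} Let $H$ be a closed subgroup of $O(n)$ normalized by $G$, and let $h$ be Haar distributed on $H$. If $v$ is a unit vector and $G$ preserves the orbit $Hv$, then $b(G) \leq \sqrt{n} \, \ee|\langle v,hv \rangle|$. \end{lemma}

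\begin{proof} For fixed $g \in G$, the vector $ghv=(ghg^{-1})(gv)$ has the law of $hv$. So for independent $g$ and $h$ we have $\ee|\langle v,ghv \rangle| = \ee|\langle v,hv \rangle|$. Conditioning on $h$ shows that the left side is at least $b(G)/\sqrt{n}$. \end{proof}

Recall that a representation is isotypic if it is a direct sum of copies of one irreducible representation.

\begin{lemma} \label{prim} If $b(G)>1/\sqrt{2}$, then $G$ is irreducible on $\R^n$, and $\R^n$ is isotypic for every closed subgroup $H$ of $O(n)$ normalized by $G$. \end{lemma}

\begin{proof} A reducible group has $b(G)=0$. Thus $G$ is irreducible, and it permutes the isotypic components $V_1,\ldots,V_j$ of $H$ transitively. These are mutually orthogonal and have dimension $n/j$. Fix a unit vector $v \in V_1$, and choose $u$ uniformly from the unit sphere of $V_1$. Then $\langle u,gv \rangle=0$ unless $gV_1=V_1$, an event of probability $1/j$. On this event the mean of $|\langle u,gv \rangle|$ over $u$ is at most $\sqrt{j/n}$. Hence $b(G) \leq 1/\sqrt{j}$, which forces $j=1$. \end{proof}

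We recall the structure of an isotypic representation. Suppose that $\R^n$ is the sum of $r$ copies of an irreducible representation of $H$. The commuting algebra $D$ of that irreducible representation is $\R$, $\C$ or $\Hq$; let $k$ be its real dimension. One can identify $\R^n$ with the $s \times r$ matrices over $D$, with inner product $\re Tr(x^*y)$, where $n=ksr$. The linear span of $H$ is then $M_s(D)$ acting on the left, and the commuting algebra of $H$ is $M_r(D)$ acting on the right. The orthogonal maps in these two algebras form the unitary groups $U(s,D)$ and $U(r,D)$.

\begin{lemma} \label{tensor} In this situation, if $G$ normalizes $H$, then
\[ b(G) \leq \frac{\gamma_1 \gamma_k}{\gamma_{ks} \gamma_{kr}}. \]
\end{lemma}

\begin{proof} The group $G$ normalizes both algebras, and hence the group $U(s,D) U(r,D)$. The orbit of the matrix unit $E_{11}$ under this group consists of the rank one matrices of norm one. These are exactly the unit vectors that generate an irreducible representation of $H$, so $G$ preserves the orbit. By Lemma \ref{avg},
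\[ b(G) \leq \sqrt{ksr} \, \ee|\re(a_{11} c_{11})| = \sqrt{ksr} \, \ee|\re a_{11}| \, \ee|c_{11}|, \]
where $a$ and $c$ are independent Haar elements of $U(s,D)$ and $U(r,D)$. Now apply \eqref{sphere} to both factors. \end{proof}

\section{Highest weight vectors} \label{weights}

Let $H$ be a compact connected Lie group and $V$ an irreducible unitary representation of $H$, of complex dimension $N$ and highest weight $\lambda$. We refer to \cite{BtD} for background. Hermitian products are linear in the second variable. Let $w$ and $w'$ be unit vectors of highest and lowest weight, let $h$ be Haar distributed on $H$, and put
\begin{equation} \label{Y} Y = N |\langle w,hw \rangle|^2, \qquad Y' = N |\langle w,hw' \rangle|^2. \end{equation}
These variables have mean one. They have the same law, since a multiple of $w'$ lies in the orbit of $w$.

Let $\rho$ be half the sum of the positive roots, and for a positive root $\alpha$ put $t_{\alpha} = \langle \lambda,\alpha \rangle / \langle \rho,\alpha \rangle$. For the simple roots, the $t_{\alpha}$ are nonnegative integers, the Dynkin labels of $\lambda$. Let $B(t)$ denote the mean one variable $(1+t)U^t$, with $U$ uniform on $[0,1]$. In products of such variables the factors are always independent. Finally put
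\[ \tau(t) = \ee \sqrt{B(t)} = \sqrt{1 - \left( \frac{t}{t+2} \right)^2}, \]
which decreases from $1$ to $0$ on $[0,\infty)$. The moment formula behind part 1 of Lemma \ref{prod} is well known; see for instance \cite{Su}.

\begin{lemma} \label{prod}
\begin{enumerate}
\item $Y$ has the law of $\prod_{\alpha>0} B(t_{\alpha})$. In particular $\ee \sqrt{Y} = \prod_{\alpha>0} \tau(t_{\alpha})$.
\item If $t \geq t'>0$, then $B(t)$ has the law of $B(t')R$, where $R \geq 0$ is independent of $B(t')$ and has mean one.
\item For a fixed integer $a \geq 1$, the product $\prod_{y=a}^M B(1/y)$ converges in law to $\chi^2_{2a}/(2a)$ as $M \rightarrow \infty$.
\end{enumerate}
\end{lemma}

\begin{proof} The vector $w^{\otimes j}$ generates an irreducible representation of highest weight $j\lambda$. Schur orthogonality and Weyl's dimension formula therefore give
\[ \ee|\langle w,hw \rangle|^{2j} = \prod_{\alpha>0} \frac{1}{1+jt_{\alpha}}. \]
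These are the moments of the bounded variable $\prod U_{\alpha}^{t_{\alpha}}$, which proves part 1.

The identity $\frac{1+jt'}{1+jt} = \frac{t'}{t} + (1-\frac{t'}{t}) \frac{1}{1+jt}$ shows that $U^t$ has the law of $U^{t'}$ times an independent mixture of $1$ and $U^t$. This gives part 2. For part 3, comparison of moments shows that $\prod_{y=a}^M U_y^{1/y}$ has the beta law with parameters $a$ and $M+1-a$. After division by its mean, this tends to the stated limit. \end{proof}

In the rest of this section we consider a sequence of pairs $(H,V)$ such that
\begin{equation} \label{standing} V \mbox{ is faithful}, \qquad N \rightarrow \infty, \qquad \inf \ee\sqrt{Y} > 0. \end{equation}
The center of $H$ acts by scalars, and $V$ is a tensor product of nontrivial irreducible representations of the simple factors. Accordingly $(Y,Y')$ is the coordinatewise product of independent pairs, one for each simple factor.

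Call a simple factor \emph{small} if its type and highest weight are constant along the sequence. Call it \emph{large} if it is of type $SO(m)$, $Sp(m)$ or $SU(m)$ with $m \rightarrow \infty$, and its highest weight in the usual coordinates is
\[ (\nu_1,\nu_2,\ldots,0,\ldots,0), \quad \mbox{or for $SU(m)$,} \quad (\nu_1,\nu_2,\ldots,0,\ldots,0,\ldots,-\nu'_2,-\nu'_1), \]
where $\nu$ and $\nu'$ are fixed partitions. In all classical types,
\begin{equation} \label{typeA} t_{e_p-e_q} = \frac{\lambda_p-\lambda_q}{q-p} \qquad (p<q). \end{equation}

\begin{lemma} \label{bounded} Assume \eqref{standing}. Along a subsequence, the number of simple factors is constant, each of them is small or large, and at least one is large. \end{lemma}

\begin{proof} By part 1 of Lemma \ref{prod}, both $\max t_{\alpha}$ and $\Sigma=\sum_{\alpha>0} \min(1,t_{\alpha})^2$ are bounded. Thus the nonzero Dynkin labels are bounded in size and in number, and so the number of simple factors is bounded. Along a subsequence, each factor is small or has a fixed classical type and rank $l \rightarrow \infty$. Consider a factor of the second kind.

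Suppose that $\lambda_i-\lambda_{i+1} \geq 1$, where $i \rightarrow \infty$ and $l-i \rightarrow \infty$. By \eqref{typeA}, the root $e_{i+1-x}-e_{i+y}$ has $t_{\alpha} \geq 1/(x+y)$. Since $\sum_{x,y \geq 1} (x+y)^{-2}$ diverges, this contradicts the bound on $\Sigma$. For $SU(m)$ it follows that the nonzero labels stay within bounded distance of the ends of the diagram, so the factor is large along a subsequence.

In the orthogonal and symplectic types, let $i$ be the number of nonzero coordinates of the weight. It suffices to show that $i$ is bounded. Otherwise, by the previous paragraph, we may assume that $i \rightarrow \infty$ and $l-i \leq L$ for a constant $L$. For $1 \leq y<x<i$, the root $\alpha=e_{i-x}+e_{i-y}$ has $\langle \lambda,\alpha \rangle \geq 1$ and $\langle \rho,\alpha \rangle \leq 2L+2+x+y$. Again $\Sigma \rightarrow \infty$, a contradiction.

Since $N \rightarrow \infty$, not all factors are small. \end{proof}

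Lemma \ref{alt} is the key step. It shows that unless we are looking at a defining representation, the limit of $Y$ contains an extra independent factor $\chi_4^2/4$.

\begin{lemma} \label{alt} Assume \eqref{standing}. Along a subsequence, one of the following holds.
\begin{enumerate}
\item There is exactly one large factor $K$, its weight is that of the defining representation or its dual, and all other factors are small. If a small factor is present, then $\limsup \ee \sqrt{Y} \leq \frac{2\sqrt{2}}{3} \gamma_2$.
\item $(Y,Y')$ converges in law to $(\xi \eta Q, \xi' \eta' Q')$. Here $\xi,\xi',\eta,\eta'$ and the pair $(Q,Q')$ are independent, $\xi,\xi'$ have the law of $\chi_2^2/2$, $\eta,\eta'$ have the law of $\chi_4^2/4$, and $Q,Q'$ are nonnegative with mean at most one.
\end{enumerate}
\end{lemma}

\begin{proof} Pass to the subsequence of Lemma \ref{bounded} and choose a large factor. Reversing its diagram if it is $SU(m)$ and $\nu$ is empty, we may assume that $\nu$ has $i \geq 1$ parts. Let $M$ be the integer part of one third of the least rank of a large factor. By \eqref{typeA}, the roots $\alpha_y=e_i-e_{i+y}$, $1 \leq y \leq M$, satisfy $t_{\alpha_y} \geq 1/y$.

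Suppose that this is the only large factor and that its weight is the defining one. A small factor has a Dynkin label at least $1$. So if one is present, Lemma \ref{prod} gives
\[ \ee\sqrt{Y} \leq \tau(1) \prod_{y=1}^M \tau(1/y) \rightarrow \frac{2\sqrt{2}}{3} \gamma_2. \]
This is the first alternative.

In every other case we can find $2M$ distinct positive roots $\alpha_y,\alpha'_y$ of the large factors with
\begin{equation} \label{chains} t_{\alpha_y} \geq \frac{1}{y}, \qquad t_{\alpha'_y} \geq \frac{1}{y+1} \qquad (1 \leq y \leq M). \end{equation}
If there is a second large factor, take the $\alpha'_y$ from it. If the factor is $SU(m)$ and $\nu'$ is nonempty, take them from the other end of the diagram. If $i \geq 2$, take $\alpha'_y=e_{i-1}-e_{i+y}$. The remaining case is $i=1$ and $\nu_1 \geq 2$, and there we take $\alpha_y=e_1-e_{2y+1}$ and $\alpha'_y=e_1-e_{2y}$.

Let $(Y_0,Y_0')$ be the contribution of the large factors to $(Y,Y')$. By \eqref{chains} and Lemma \ref{prod}, $Y_0$ has the law of
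\[ \prod_{y=1}^M B(1/y) \cdot \prod_{y=2}^{M+1} B(1/y) \]
times an independent nonnegative variable of mean one. These last variables are tight. So along a subsequence $Y_0$ converges in law to an independent product $\xi \eta R$ with $\ee R \leq 1$.

We claim that $Y_0$ and $Y_0'$ are asymptotically independent. It is enough to treat one large factor. Write $h$ as a matrix in an orthonormal weight basis $x_1,x_2,\ldots$ of the complex defining representation, listed by decreasing weight. We can realize $w$ as
\[ \bigotimes_p (x_1 \wedge \cdots \wedge x_p)^{\otimes (\nu_p-\nu_{p+1})}, \]
tensored in the case of $SU(m)$ with the analogous vector for $\nu'$ in the dual representation. Reversing the basis gives $w'$. Thus $\langle w,hw \rangle$ is a fixed product of minors from the upper left corner of $h$, and $\langle w,hw' \rangle$ is the corresponding product from the upper right corner. For $SU(m)$ they also contain conjugates of minors from the lower right and lower left corners, respectively.

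A fixed block of a Haar matrix over $\R$, $\C$ or $\Hq$ converges after scaling, with all moments, to a block of independent Gaussians. This is the multivariate form of Borel's theorem, and follows from the Gram--Schmidt construction of Haar measure. So for $SU(m)$ the four corners are asymptotically independent. For $SO(m)$ the two upper corners consist of the complex linear and antilinear parts of real $2 \times 2$ blocks. For $Sp(m)$ they consist of the two complex components of quaternionic entries. In both cases they converge to independent complex Gaussian blocks. The normalizing constants in \eqref{Y}, after the same scaling, converge because the moments do. This proves the claim.

Hence $(Y_0,Y_0')$ converges to $(\xi\eta R,\xi'\eta' R')$, with all six variables independent. The small factors contribute an independent pair $(S,S')$ of fixed law with $\ee S=\ee S'=1$. Take $Q=RS$ and $Q'=R'S'$. \end{proof}

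\section{Main results} \label{results}

We first attach to $G$ a connected group to which Section \ref{weights} applies. Suppose that $n \geq 3$ and $b(G)>1/\sqrt{2}$, and let $G^0$ be the identity component of $G$. By Lemma \ref{prim}, $\R^n$ is isotypic for $G^0$, so the centralizer $C$ of $G^0$ in $O(n)$ is a group $U(r,D)$. Put
\[ H = G^0 C^0. \]
This is a compact connected group, it is normalized by $G$, and $G^0$ is normal in it. Its commuting algebra is the centralizer of $C^0$ in $M_r(D)$. This is $\C$ if $D=\C$, or if $D=\R$ and $r=2$, and it is $\R$ otherwise.

We call these the complex case and the real case. In the complex case let $V$ be $\R^n$ with the resulting complex structure; every element of $G$ is then linear or antilinear on $V$. In the real case let $V=\C^n$. In both cases $V$ is a faithful irreducible unitary representation of $H$, and we define $Y,Y'$ by \eqref{Y}. Let $\theta,\theta'$ be uniform angles, independent of each other and of everything else.

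\begin{lemma} \label{test}
\begin{enumerate}
\item In the complex case, $b(G) \leq \ee|\sqrt{2Y} \cos \theta|$.
\item In the real case, $b(G) \leq \ee|\sqrt{Y} \cos \theta + \sqrt{Y'} \cos \theta'|$.
\item In the real case, some linear function on $G$ has $\ee|W| \leq \ee|\sqrt{2Y} \cos \theta|$.
\end{enumerate}
\end{lemma}

\begin{proof} Since $\lambda \neq 0$, the maximal torus multiplies $w$ by every complex number of modulus one. So $Hw$ is the set of all unit vectors that are eigenvectors of some Borel subalgebra of the complexified Lie algebra of $H$. A linear or antilinear isometry normalizing $H$ permutes these subalgebras. Hence $G$ preserves $Hw$.

For part 1, apply Lemma \ref{avg} with $v=w$. We have $n=2N$, the real inner product is the real part of the Hermitian one, and the argument of $\langle w,hw \rangle$ is uniform and independent of its modulus.

In the real case $\bar{w}$ is a lowest weight vector, and it is orthogonal to $w$. So $v=(w+\bar{w})/\sqrt{2}$ is a real unit vector, $G$ preserves $Hv$, and
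\[ \langle v,hv \rangle = \re \langle w,hw \rangle + \re \langle w,h\bar{w} \rangle. \]
Multiply $h$ on the left and right by independent Haar elements of the maximal torus. This multiplies the two Hermitian products by $e^{i(\phi_1+\phi_2)}$ and $e^{i(\phi_1-\phi_2)}$, with $\phi_1,\phi_2$ independent and uniform. These two phases are again independent and uniform, so Lemma \ref{avg} gives part 2.

For part 3, fix $h \in H$. The function $g \mapsto \sqrt{2n} \re \langle w,ghw \rangle$ equals $Tr(Ag)$ with $A=\sqrt{2n} \re (hww^*)$, and $Tr(AA^t)=n$ because $w \perp \bar{w}$. As in Lemma \ref{avg}, the mean of its absolute value over both $g$ and $h$ is $\ee|\sqrt{2Y}\cos\theta|$. So some $h$ has the required property. \end{proof}

By the \emph{standard group} on $D^m$ we mean $SO(m)$, $SU(m)$ or $Sp(m)$, according as $D$ is $\R$, $\C$ or $\Hq$. For $m \geq 2$ it is transitive on the sphere. For $m \geq 3$ its centralizer in the orthogonal group consists of the scalars of modulus one in $D$. Lemma \ref{structure} describes all groups for which $b(G)$ stays above $\beta$.

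\begin{lemma} \label{structure} For each $\delta>0$ the following holds for all large $n$. If $b(G) \geq \beta+\delta$, then $\R^n$ can be identified with $D^m$ in such a way that $G$ normalizes the standard group $K$, and either $K \subseteq G$ or $G^0$ consists of scalars from $D$. \end{lemma}

\begin{proof} Suppose that there is a sequence of counterexamples with $n \rightarrow \infty$. Since $\beta>1/\sqrt{2}$, we can form $H$ and $V$ as above. Lemma \ref{test} gives $b(G) \leq 2 \ee \sqrt{Y}$, so \eqref{standing} holds. Pass to a subsequence as in Lemma \ref{alt}.

Assume the second alternative. The variables in Lemma \ref{test} have second moment one, so their absolute means converge to those of their limits. Note that $\sqrt{2\xi} \cos \theta$ is standard normal. In the complex case, Jensen's inequality conditionally on $\eta$ gives
\[ \limsup b(G) \leq \gamma_1 \ee \sqrt{\eta Q} \leq \gamma_1 \gamma_4. \]
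In the real case, Jensen's inequality conditionally on $\eta,\eta'$ gives
\[ \limsup b(G) \leq \gamma_1 \ee \sqrt{\frac{\eta Q+\eta'Q'}{2}} \leq \gamma_1 \ee \sqrt{\frac{\eta+\eta'}{2}} = \gamma_1 \gamma_8. \]
By \eqref{num} both bounds are less than $\beta$, which is impossible.

So the first alternative holds. For large $n$, the factor $K$ has larger rank than all other simple factors of $H$, and hence is normalized by $G$. As a representation of $K$, the space $\R^n$ is a sum of $r$ copies of $D^m$ for some $D$ and $r$, where $m \rightarrow \infty$. Let $k=\dim D$. If $r \geq 2$, then Lemma \ref{tensor} and \eqref{num} give
\[ b(G) \leq \frac{\gamma_1 \gamma_k}{\gamma_{km} \gamma_{2k}} \leq \frac{\beta}{\gamma_{km}}, \]
which is eventually less than $\beta+\delta$. Thus $r=1$ and $K$ is a standard group. Finally, $G^0$ is a connected normal subgroup of $H$, so it either contains the simple factor $K$ or centralizes it. The groups in our subsequence are therefore eventually not counterexamples. \end{proof}

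We can now prove the converse to Borel's theorem.

\begin{theorem} \label{sharp} Let $\delta>0$. For all large $n$, every closed subgroup $G$ of $O(n)$ which has dimension at least $4$ and is not transitive on the unit sphere satisfies
\[ b(G) < \frac{48}{35\sqrt{\pi}} + \delta. \]
The constant is best possible: if $G_m$ is the image of $Sp(m) \times Sp(2)$ acting on the $m \times 2$ quaternionic matrices, then $G_m$ is not transitive for $m \geq 2$, and $b(G_m) \rightarrow \frac{48}{35\sqrt{\pi}}$. \end{theorem}

\begin{proof} The scalars of modulus one form a group of dimension at most $3$, and the standard groups are transitive. So the first assertion follows from Lemma \ref{structure}.

The group $G_m$ preserves rank, so it is not transitive, and $\limsup b(G_m) \leq \beta$. For the lower bound, take unit vectors $u,v$ attaining $b(G_m)$. By the singular value decomposition and the invariance of Haar measure, we may assume that $u=u_1E_{11}+u_2E_{22}$ and $v=v_1E_{11}+v_2E_{22}$ with real coefficients. Passing to a subsequence, we may assume that these coefficients converge. The corresponding entry is
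\[ \sqrt{8m} \sum_{p,q=1}^2 u_p v_q \re (a_{pq} c_{qp}), \]
where $a$ and $c$ are independent Haar elements of $Sp(m)$ and $Sp(2)$. The real components of the four quaternions $\sqrt{4m}\,a_{pq}$ converge to independent standard normals. Using the same letters for the limiting coefficients, the absolute mean of the entry therefore converges to
\[ \gamma_1 \sqrt{2} \, \ee \Big( \sum_{p,q} u_p^2 v_q^2 |c_{qp}|^2 \Big)^{1/2}. \]
The weights $u_p^2v_q^2$ sum to one. By concavity of the square root, the limit is at least $\gamma_1 \sqrt{2} \, \ee|c_{11}|$, and this equals $\beta$ by \eqref{sphere}. \end{proof}

The cap discrepancy of the orbit $Gv$ is the supremum, over spherical caps $\mathcal{C}$, of $|\pp(gv \in \mathcal{C}) - \sigma(\mathcal{C})|$, where $\sigma$ is the uniform probability measure on the sphere.

\begin{cor} \label{caps} There is an absolute constant $c>0$ such that, for every $n$, each closed subgroup of $O(n)$ of dimension at least $4$ is transitive on the sphere or has an orbit of cap discrepancy at least $c$. \end{cor}

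\begin{proof} Let $G$ be nontransitive. By Lemma \ref{kol} with $x=2.65$, the inequality $d(W) \leq 1/250$ implies $\ee|W| \geq 0.97 \gamma_1 > \beta$. So for large $n$, Theorem \ref{sharp} gives an entry with $d(W)>1/250$. By Borel's theorem, the corresponding orbit has cap discrepancy at least $1/300$ when $n$ is large.

Finitely many values of $n$ remain, all at least $4$. The main theorem of \cite{GLLM} states that a quotient of a unit sphere of dimension at least two by a group of isometries has diameter zero or at least an absolute positive constant. So some orbit misses a cap of fixed radius, and for bounded $n$ the measure of this cap is bounded below. \end{proof}

The groups left open by Theorem \ref{sharp} will be detected by the trace. The following lemma adapts the proof of Burnside's theorem that nonlinear irreducible characters have zeros \cite[Chapter 3]{I}.

\begin{lemma} \label{burn} Suppose that $\R^n=D^m$ and that $G^0$ consists of scalars from $D$. Then $\chi=Tr(g)$ satisfies
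\[ \ee[\log|\chi|; \chi \neq 0] \geq -\tfrac{1}{2}. \]
If $G$ is finite, the left side is nonnegative. \end{lemma}

\begin{proof} Let $\psi$ be a complex character of a finite group $F$. Each Galois automorphism sends $\psi(f)$ to $\psi(f^j)$ for some $j$ prime to $|F|$, and $f \mapsto f^j$ permutes $F$. So the product of the nonzero values $\psi(f)$, $f \in F$, is a nonzero algebraic integer which is rational. Hence
\begin{equation} \label{norm} \ee[\log|\psi|; \psi \neq 0] \geq 0. \end{equation}
This settles the finite case. Otherwise $G^0$ is a circle or is $Sp(1)$.

A circle of scalars is $\{e^{\theta J}\}$ for a complex structure $J$. Each element of $G$ commutes or anticommutes with $J$, and those which anticommute have trace zero. The others form the group $G^0F$, where $F=G \cap SU(n/2)$ is finite. On this group $\chi = 2 \re (e^{i\theta} \psi(f))$ for a character $\psi$ of $F$. Since $\ee \log|2\cos\theta|=0$, the result follows from \eqref{norm}.

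If $G^0=Sp(1)$, then $G \subseteq Sp(m)Sp(1)$, because all automorphisms of $Sp(1)$ are inner. So $G=FG^0$, where $F=G \cap Sp(m)$ is finite. Now $\chi=2\psi(f) \cos \phi$, where $\phi$ is independent of $f$ and has density $\frac{2}{\pi}\sin^2\phi$ on $[0,\pi]$. The Fourier series $\log|2\cos\phi| = \cos 2\phi - \frac{1}{2} \cos 4\phi + \cdots$ gives $\ee \log|2\cos\phi|=-\frac{1}{2}$, and \eqref{norm} again finishes the proof. \end{proof}

This brings us to the characterization of the orthogonal groups.

\begin{theorem} \label{main} There is an absolute constant $\epsilon>0$ with the following property. If $G$ is a closed subgroup of $O(n)$ such that $d(Tr(g)) \leq \epsilon$ and $d(\sqrt{n} \langle u,gv \rangle) \leq \epsilon$ for all unit vectors $u,v$, then $G$ is $SO(n)$ or $O(n)$. \end{theorem}

\begin{proof} Otherwise there is a sequence of groups not containing $SO(n)$ for which these distances tend to zero uniformly. Entries are bounded by $\sqrt{n}$, so $n \rightarrow \infty$. By Lemma \ref{kol}, $\liminf b(G) \geq \gamma_1 > \beta$. We may therefore assume that the same alternative of Lemma \ref{structure} holds along the whole sequence. Write $\chi=Tr(g)$.

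Suppose that $G^0$ consists of scalars. Since $G$ is irreducible, its commuting algebra has dimension $\ee[\chi^2] \leq 4$. For $0<a<1$ we have
\[ \ee[\log|\chi|; \chi \neq 0] \leq \ee \log \max(|\chi|,a) + \pp(\chi=0) \log(1/a). \]
The right side tends to $\ee \log \max(|Z|,a)$, by convergence in law and the bound on $\ee[\chi^2]$. Letting $a \rightarrow 0$ and using Lemma \ref{burn}, we obtain $\ee \log|Z| \geq -\frac{1}{2}$. This is false, since $\ee \log|Z| = \frac{1}{2}(\Gamma'(1)-\log 2) = -0.635\ldots$.

Suppose instead that $K \subseteq G$, so that $K$ is $SU(m)$ or $Sp(m)$. The moment $\ee[\chi^6]$ is the dimension of the space of $G$-invariants in $(\R^n)^{\otimes 6}$. This is at most the dimension of the space of $K$-invariants, which is bounded in $m$ by classical invariant theory. Hence $\ee[\chi^4] \rightarrow \ee[Z^4]=3$. We finish with Larsen's argument \cite{K}. The moment $\ee[\chi^4]$ is the dimension of the commuting algebra of $G$ acting by conjugation on $M_n(\R)$. This space is the direct sum of four nonzero invariant subspaces: the scalar matrices, the traceless symmetric matrices, the Lie algebra of $K$, and its orthogonal complement in the skew-symmetric matrices. So $\ee[\chi^4] \geq 4$, a contradiction. \end{proof}

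When all linear functions are allowed, the gap can be made explicit.

\begin{theorem} \label{dich} For all large $n$, the following holds for every closed subgroup $G$ of $O(n)$. If $G$ contains $SO(n)$, then every linear function has $d(W) \leq \frac{2\sqrt{2}}{n-1}$. Otherwise some linear function has $d(W)>\frac{1}{125}$. \end{theorem}

\begin{proof} For $O(n)$ the first assertion follows from the main theorem of \cite{FR}. The proof there uses only the Laplacian and the means of polynomials of degree at most four in the matrix entries. These are the same for $SO(n)$ and $O(n)$ when $n \geq 5$, so the bound holds for $SO(n)$ as well.

For the second assertion, suppose that there is a sequence of groups not containing $SO(n)$, with $n \rightarrow \infty$, on which every linear function has $d(W) \leq 1/125$. Then no linear function has an atom of mass greater than $2/125$. By Lemma \ref{kol} with $x=2.4$, all linear functions satisfy
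\begin{equation} \label{low} \ee|W| \geq 0.9438 \, \gamma_1 > 1/\sqrt{2}. \end{equation}

No linear function vanishes identically, so $G$ spans $M_n(\R)$ and $\chi=Tr(g)$ has $\ee[\chi^2]=1$. If $G$ were finite, Lemma \ref{burn} would give
\[ \ee[\chi^2-1-\log \chi^2; \chi \neq 0] \leq \pp(\chi=0) \leq 2/125. \]
However, the integrand is nonnegative, and it exceeds $0.6$ on the event $0<|\chi| \leq 1/2$, which has probability at least $0.38-4/125$. So $G$ is infinite.

By \eqref{low} we can form $H$ and $V$. In the complex case, take $A$ antilinear. Then $Tr(Ag)$ vanishes for all complex linear $g$, and so on at least half of $G$. This is impossible, so we are in the real case. Part 3 of Lemma \ref{test} now gives a linear function with
\[ \ee|W| \leq \frac{2\sqrt{2}}{\pi} \, \ee \sqrt{Y} = \frac{\gamma_1}{\gamma_2} \, \ee\sqrt{Y}. \]
Thus $\ee \sqrt{Y} \geq 0.9438 \, \gamma_2$, and Lemma \ref{alt} applies.

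Its second alternative would give $\lim \ee\sqrt{Y} \leq \gamma_2\gamma_4 < 0.94 \, \gamma_2$. So the first alternative holds, and there is no small factor because $\frac{2\sqrt{2}}{3}<0.9429$. Hence $V=\C^n$ is the defining representation of $K$ or its dual. As $V$ is the complexification of a real representation, $K=SO(n)$, and so $H=SO(n)$. But $G^0$ is a nontrivial connected normal subgroup of $H$. Therefore $G^0=SO(n)$, contrary to our assumption. \end{proof}

\end{document}
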